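\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,indentfirst}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Parameter Estimation of Switched Hammerstein Systems\\ without Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}~~We estimate the parameters of a Single-Input-Single-Output (SISO) switched Hammerstein system from one trajectory, under arbitrary observed switching and with no stability assumption. A recursive algorithm is proposed in which both past and future inputs serve as instruments. Two cases are studied.
i) The input is independent identically distributed (i.i.d.), the basis functions are bounded and nondegenerate under its law, and it is independent of the switching, the noise and the initial values. Assume a finite reachability condition, which holds for almost all parameters. Then the squared error after $t$ visits to a subsystem is $O(\log t/t)$ a.s., provided the noise at these visits has bounded mean square. The visits may be arbitrarily rare, the state may explode, and the noise may be colored, biased or unbounded. Recursive Least Squares (RLS) cannot achieve this: for each system in a set of positive Lebesgue measure, some deterministic switching law makes it inconsistent.
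ii) The switching law is unknown and may depend on past outputs. Then under Gaussian noise no estimator is consistent for all systems and laws, even within a uniformly stable family with persistently exciting regressors.

\section{Introduction}

A switched system may contain unstable subsystems, and switching can destabilize even stable ones. Yet stability is a standing assumption in most of the theory of their identification. For switched Hammerstein systems with an arbitrary observed switching law, Zhang and Chen \cite{ZC} obtain the rate $O(\log t/t)$ for the squared error of RLS, where $t$ counts the visits to the subsystem being estimated. They assume that all sufficiently long products of state matrices are contractions, and that the noise is a bounded martingale difference sequence. They ask whether the boundedness can be removed. Stability in some form is also assumed in the results on switched least squares in \cite{Shi,Say}.

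The source of these restrictions is the bound of Lai and Wei \cite{LW82}: the squared error of least squares is $O(\log\lambda_{\max}/\lambda_{\min})$, where $\lambda_{\max}$ and $\lambda_{\min}$ are the extreme eigenvalues of the information matrix. Any amount of time may pass between two visits to a subsystem. So, without stability, $\log\lambda_{\max}$ can grow faster than any given function of $t$.

Time-invariant systems are treated by separating their stable and explosive parts. Least squares is strongly consistent for every scalar autoregression \cite{LW83}. In the vector case it can fail when an explosive eigenvalue has two independent eigenvectors \cite{N,PM,SR}, which happens only on a null set of matrices. Phillips and Magdalinos \cite{PM} repair the case of a common explosive root by using future states as instruments. Under arbitrary switching no such separation is available. The closest work in that setting is by Hespanhol and Aswani \cite{HA}, on the strong consistency of a set-membership estimator for possibly unstable switched systems. They require the state to be observed and the noise to be i.i.d.\ with a positive density on a known compact convex set, and they give no rate.

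In this work we consider two cases.

i) The switching and the noise are independent of an i.i.d.\ input. We show that neither stability nor a model of the noise is needed (Theorem \ref{main}). A recursive algorithm attains the rate of \cite{ZC}, with a finite-sample bound that is uniform over all switching laws, noise sequences and initial values. The price is a reachability condition on a window of fixed length around the visits. It holds for almost all parameters, simultaneously for all switching laws. A change of algorithm is necessary, because under arbitrary switching the failure of RLS is no longer confined to a null set of systems (Theorem \ref{rls}).

ii) The switching is driven by the output. Here unbounded noise cannot be admitted in general, whatever the estimator, even if the system is stable and the data are persistently exciting (Theorem \ref{imp}).

The algorithm mixes instrumental variables \cite{SS} with least squares, as do the $k$-class estimators of econometrics (see \cite{JP}). Its instruments are the inputs on both sides of a visit, grouped by the local switching pattern. The use of future data is in the spirit of \cite{PM}, and the grouping extends the \emph{intrinsic switch} of \cite{ZC}. The analysis has two ingredients. The first is a finitely supported trajectory, as in Willems' notion of controllability \cite{Wi}, which moves one regressor and leaves the distant future unchanged. The second is an inequality whose constants do not depend on the size of the regressors (Lemma \ref{key}). For the role of this size in martingale bounds, see \cite{CQRZ}.

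Section 2 states the problem and Section 3 the algorithm. The two cases are analyzed in Section 4. Section 5 gives the example in which RLS fails, and Section 6 concludes. Lemma \ref{key} is proved in the Appendix.

\section{Problem Formulation}

There are $J$ subsystems, and the index $\lambda_k\in\{1,\dots,J\}$ of the one operating at time $k$ is observed. The orders $p,q\ge1$ and the basis functions $g=[g_1\ \cdots\ g_r]^\tau$ are known, where $\tau$ denotes transposition. As in the regression model of \cite{ZC}, for $k\ge0$,
\begin{equation}\label{sys}
y_{k+1}=-\sum_{i=1}^p a_i^{(\lambda_k)}y_{k+1-i}+\sum_{i=1}^q b_i^{(\lambda_k)}c^{(\lambda_k)\tau}g(u_{k+1-i})+\xi_{k+1},
\end{equation}
with $c^{(j)}\in\R^r$ and arbitrary initial values. Set $n=p+r(q-1)$, $d=n+r$, and
\[
x_k=[y_k\ \cdots\ y_{k+1-p}\ \ g(u_{k-1})^\tau\ \cdots\ g(u_{k+1-q})^\tau]^\tau\in\R^n,\qquad
\varphi_k=[x_k^\tau\ \ g(u_k)^\tau]^\tau\in\R^d .
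\]
Then \eqref{sys} can be written in the two forms
\begin{equation}\label{ss}
y_{k+1}=\theta^{(\lambda_k)\tau}\varphi_k+\xi_{k+1},\qquad
x_{k+1}=F_{\lambda_k}x_k+D_{\lambda_k}g(u_k)+e_1\xi_{k+1}.
\end{equation}
Here $\theta^{(j)}$ lists the numbers $-a_i^{(j)}$ and $b_i^{(j)}c_l^{(j)}$, the entries of $F_j$ and $D_j$ are zeros, ones and entries of $\theta^{(j)}$, and $e_1,e_2,\dots$ are the coordinate vectors.

Fix a subsystem $j$ and write $\theta=\theta^{(j)}$. The problem is to estimate $\theta$ recursively. As usual, $b^{(j)}$ and $c^{(j)}$ can then be recovered under a normalization \cite{Bai}. The only assumption on the frequency of visits is the following.

(H0)~$\lambda_k=j$ for infinitely many $k$.

Fix an integer $L\ge1$. For a word $(i_1,\dots,i_L)$ in the letters $1,\dots,J$, consider the auxiliary linear system
\begin{equation}\label{aux}
\tilde x_{l+1}=F_{i_l}\tilde x_l+D_{i_l}v_l,\qquad l=1,\dots,L,
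\end{equation}
with unconstrained inputs $v_l\in\R^r$. The word is \emph{reachable} if \eqref{aux} can be steered from $0$ to every state. It is \emph{controllable} if \eqref{aux} can be steered from every state to $0$. A reachable word is controllable. A word $w=(w_{-L},\dots,w_L)$ is called \emph{regular} if $(w_{-L},\dots,w_{-1})$ is reachable and $(w_1,\dots,w_L)$ is controllable.

\begin{lemma}\label{gen}
All words of length $2L+1$ are regular in each of the following situations.

1) $q=1$, $L=p$, and $b_1^{(i)}c^{(i)}\ne0$ for every $i$.

2) $L=p+q-1$, and the parameters $(a^{(i)},b^{(i)},c^{(i)})_{i\le J}$ lie outside the zero set of a certain nonzero polynomial.
\end{lemma}

\begin{proof}
In 1) the state consists of the last $p$ outputs, and each of them can be assigned any value in turn.

For 2), the determinant of the reachability Gramian of a word of length $L$ is a polynomial in the parameters. Evaluate it at the point where every subsystem is $y_{k+1}=g_1(u_{k+1-q})$. There the entries of the final state of \eqref{aux} are distinct coordinates of $v_1,\dots,v_L$, so the determinant is not zero. Take the product over the $J^L$ words.
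\end{proof}

\section{Estimation Algorithm}

Let $k_1<k_2<\cdots$ be the times $k\ge L$ with $\lambda_k=j$, which we call the visits. With $\mu=Eg(u_0)$, attach to the $i$th visit the word and the instrument
\[
w^{(i)}=(\lambda_{k_i-L},\dots,\lambda_{k_i+L}),\qquad
\zeta_i=\big[(g(u_{k_i-L})-\mu)^\tau\ \cdots\ (g(u_{k_i+L})-\mu)^\tau\big]^\tau .
\]
Let $\varrho_i(\vartheta)=y_{k_i+1}-\vartheta^\tau\varphi_{k_i}$ be the residual. For $t\ge2$, the estimate $\theta_t$ is any minimizer over $\vartheta\in\R^d$ of
\begin{equation}\label{crit}
\mathcal J_t(\vartheta)=\sum_w\Big\|\sum_{i\le t:\ w^{(i)}=w}\zeta_i\,\varrho_i(\vartheta)\Big\|^2+\log t\sum_{i\le t}\varrho_i(\vartheta)^2 .
\end{equation}
It is computed recursively. Starting from zero, update
\begin{align}
\Gamma_t&=\Gamma_{t-1}+\varphi_{k_t}\varphi_{k_t}^\tau, &
\gamma_t&=\gamma_{t-1}+\varphi_{k_t}y_{k_t+1},\label{alg1}\\
V_{t,w}&=V_{t-1,w}+1_{\{w^{(t)}=w\}}\zeta_t\varphi_{k_t}^\tau, &
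z_{t,w}&=z_{t-1,w}+1_{\{w^{(t)}=w\}}\zeta_ty_{k_t+1},\label{alg2}
\end{align}
and solve the $d$ linear equations
\begin{equation}\label{alg3}
\Big(\sum_wV_{t,w}^\tau V_{t,w}+\log t\cdot\Gamma_t\Big)\theta_t=\sum_wV_{t,w}^\tau z_{t,w}+\log t\cdot\gamma_t .
\end{equation}

\begin{remark}
The estimate is available $L$ steps after the visit. There are at most $J^{2L}$ words, so the number of stored quantities does not grow with $t$. The algorithm needs no knowledge of the noise level, of the other subsystems, or of which words are regular.
\end{remark}

\section{Convergence Analysis}

Norms are Euclidean and spectral, and $\|\cdot\|_F$ is the Frobenius norm. The value of a constant $C$ may change from line to line.

\subsection{Case I---Switching Independent of the Input}

We use the following assumptions.

(H1)~$\{u_k\}_{k\ge0}$ is i.i.d., $g(u_0)$ is bounded, and $R=\operatorname{Cov}g(u_0)>0$.

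(H2)~$\{u_k\}_{k\ge0}$ is independent of the triple formed by $\{\lambda_k\}$, $\{\xi_k\}$ and the initial values.

(H3)~The number $N_t$ of indices $i\le t$ with $w^{(i)}$ regular satisfies $\liminf_{t}N_t/t>0$ a.s.

\begin{remark}
(H1) is implied by the conditions on the input and the basis functions in Case I of \cite{ZC}. By Lemma \ref{gen}, if $L=p+q-1$, then for almost all parameters $N_t=t$ under every switching law. Some condition like (H3) is needed, since $\xi_k\equiv0$ is allowed: a common factor of the two polynomials of a single ARX system started at rest cannot be identified.
\end{remark}

\begin{lemma}\label{probe}
Let $w$ be regular and $f\in\R^d$. There are $v_{-L},\dots,v_L\in\R^r$ such that the solution of
\[
\tilde x_{l+1}=F_{w_l}\tilde x_l+D_{w_l}v_l,\qquad \tilde x_{-L}=0,
\]
satisfies $[\tilde x_0^\tau\ v_0^\tau]^\tau=f$ and $\tilde x_{L+1}=0$.
\end{lemma}

\begin{proof}
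Use $v_{-L},\dots,v_{-1}$ to reach the required $\tilde x_0$, and give $v_0$ the required value. Then use $v_1,\dots,v_L$ to steer $\tilde x_1$ to $0$.
\end{proof}

The next lemma is the main tool. It assumes no bound on $G_\delta$ or $h_\delta$, and it holds for all $\delta$ at once, so $\delta$ may depend on the data.

\begin{lemma}\label{key}
Let $\varepsilon\in\R^m$ consist of independent blocks, each with mean zero, identity covariance and norm at most $B$. Let $G_\delta\in\R^{t\times m}$ and $h_\delta\in\R^t$ be deterministic linear functions of $\delta\in\R^d$, and let $H\in\R^{m\times t}$ be deterministic. Set
\[
s(\delta)=G_\delta\varepsilon+h_\delta,\qquad \eta=H^\tau\varepsilon,\qquad \ell=x+d\log(2tm),
\]
where $x\ge1$. With probability at least $1-12e^{-x}$,
\begin{equation}\label{keyineq}
\big|\eta^\tau s(\delta)-\tr(G_\delta H)\big|\le C\Big(\sqrt\ell\,\|H\|\,\|s(\delta)\|+\ell\,\|G_\delta H\|\Big)\qquad\forall\,\delta\in\R^d,
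\end{equation}
where $C$ depends only on $B$.
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

Let $\Xi_t=[\xi_{k_1+1}\ \cdots\ \xi_{k_t+1}]^\tau$ be the noise at the first $t$ visits.

\begin{theorem}\label{main}
Assume (H0)--(H2), and let $\theta_t$ be given by Algorithm \eqref{alg1}--\eqref{alg3}.

1) There is a constant $C$, depending only on $L$, the law of $g(u_0)$ and the $J$ subsystems, with the following property. Condition on the switching law, the noise and the initial values. For every $t\ge2$ with $N_t\ge C\log t$, with probability at least $1-t^{-2}$,
\begin{equation}\label{bound}
\|\theta_t-\theta\|\le C\,\frac{\sqrt{\log t}\ \|\Xi_t\|}{N_t}.
\end{equation}

2) Assume also (H3). If $\|\Xi_t\|^2=o(t^2/\log t)$ a.s., then $\theta_t$ is strongly consistent. If $\|\Xi_t\|^2=O(t)$ a.s., then
\[
\|\theta_t-\theta\|^2=O\Big(\frac{\log t}{t}\Big)\quad a.s.
\]
\end{theorem}

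\begin{proof}
Part 2) follows from 1) and the Borel--Cantelli lemma. To prove 1), fix $t$ and let
\[
I=\bigcup_{i\le t}\{k_i-L,\dots,k_i+L\}.
\]
Condition also on the inputs $u_k$ with $k\notin I$. By (H1) and (H2), the vector
\[
\varepsilon=\big(R^{-1/2}(g(u_k)-\mu)\big)_{k\in I}
\]
is as in Lemma \ref{key}, and its dimension is $m\le r(2L+1)t$. Solving the recursion \eqref{ss} gives
\[
s(\delta):=[\delta^\tau\varphi_{k_1}\ \cdots\ \delta^\tau\varphi_{k_t}]^\tau=G_\delta\varepsilon+h_\delta ,
\]
where $G_\delta$ and $h_\delta$ are deterministic and linear in $\delta$. The matrix $G_\delta$ is the response of \eqref{ss} with zero noise and zero initial values. The residual vector at $\theta+\delta$ is $\Xi_t-s(\delta)$. Hence
\[
\mathcal J_t(\theta+\delta)=\|W^\tau(\Xi_t-s(\delta))\|^2+\log t\,\|\Xi_t-s(\delta)\|^2 ,
\]
where the $i$th row of $W$ contains $\zeta_i^\tau$ in the block of columns indexed by $w^{(i)}$, and zeros elsewhere.

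\emph{Step 1: the minimizer.} Each coordinate of $W^\tau\Xi_t$ has the form
\[
\sum_{i\le t:\ w^{(i)}=w}\xi_{k_i+1}\big(g_\nu(u_{k_i+l})-\mu_\nu\big)
\]
with $w,\nu,l$ fixed. The terms are independent and centered. By Hoeffding's inequality, with probability at least $1-t^{-2}/2$ we have $\|W^\tau\Xi_t\|^2\le C\log t\,\|\Xi_t\|^2$. Put $\tilde\theta=\theta_t-\theta$. On this event,
\[
\mathcal J_t(\theta_t)\le\mathcal J_t(\theta)\le C\log t\,\|\Xi_t\|^2 ,
\]
and the triangle inequality gives
\begin{equation}\label{basic}
\|s(\tilde\theta)\|\le C\|\Xi_t\|,\qquad \|W^\tau s(\tilde\theta)\|\le C\sqrt{\log t}\,\|\Xi_t\| .
\end{equation}

\emph{Step 2: the choice of $H$.} Fix a regular word $w$ and $\nu\in\{1,\dots,d\}$. Take $v_{-L},\dots,v_L$ from Lemma \ref{probe} with $f=e_\nu$. There are finitely many pairs $(w,\nu)$, so these inputs and the corresponding states $\tilde x_l$ are bounded by $C$.

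Define $H\in\R^{m\times t}$ as follows. If $w^{(i)}\neq w$, its $i$th column is zero. If $w^{(i)}=w$, the $i$th column has the block $R^{-1/2}v_l$ at time $k_i+l$ for $|l|\le L$, and zeros elsewhere. Columns whose indices differ by more than $2L$ have disjoint supports, so $\|H\|\le C$.

Adding a nonzero column $i$ to $\varepsilon$ amounts to adding $v_l$ to $g(u_{k_i+l})$ in \eqref{ss}. By Lemma \ref{probe}, this changes $\varphi_{k_i}$ by $e_\nu$. It changes $\varphi_k$ by at most $C$ when $|k-k_i|\le L$, and it does not change $\varphi_k$ for any other $k$. Therefore the $(i',i)$ entry of $G_\delta H$ is at most $C\|\delta\|$ in modulus, and it vanishes when $|i'-i|>L$. The $i$th diagonal entry is $\delta_\nu1_{\{w^{(i)}=w\}}$. Writing $N_{t,w}=\#\{i\le t:w^{(i)}=w\}$, we obtain
\begin{equation}\label{GH}
\|G_\delta H\|\le C\|\delta\|,\qquad \tr(G_\delta H)=N_{t,w}\,\delta_\nu .
\end{equation}
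Moreover, the entries of $\eta=H^\tau\varepsilon$ are
\[
\eta_i=1_{\{w^{(i)}=w\}}\sum_{|l|\le L}v_l^\tau R^{-1}\big(g(u_{k_i+l})-\mu\big).
\]
So $\eta$ is a combination of the columns of $W$ with bounded coefficients, and
\begin{equation}\label{eta}
|\eta^\tau s(\delta)|\le C\|W^\tau s(\delta)\| .
\end{equation}

\emph{Step 3: conclusion.} Apply Lemma \ref{key} to each pair $(w,\nu)$, with $x=2\log t+\log(24dJ^{2L})$. Then $\ell\le C\log t$, and all these inequalities hold together with probability at least $1-t^{-2}/2$. Put $\delta=\tilde\theta$ in \eqref{keyineq} and use \eqref{basic}--\eqref{eta}:
\[
N_{t,w}\,|\tilde\theta_\nu|\le C\sqrt{\log t}\,\|\Xi_t\|+C\log t\,\|\tilde\theta\| .
\]
Summing over $\nu$ and over the regular words gives
\[
N_t\|\tilde\theta\|\le C_1\sqrt{\log t}\,\|\Xi_t\|+C_1\log t\,\|\tilde\theta\| .
\]
If $N_t\ge2C_1\log t$, this yields \eqref{bound} with $C=2C_1$.
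\end{proof}

\begin{remark}
Only the noise at the visits enters \eqref{bound}. At all other times its size is irrelevant. Additive measurement errors on $y_k$ are covered, as long as (H2) holds with them included, because they only add a moving average to $\xi_{k+1}$. Suppose the noise is i.i.d.\ and independent of the switching. A finite second moment then gives $\|\Xi_t\|^2=O(t)$. A finite moment of order $\beta\in(1,2)$ gives $\|\Xi_t\|^2=o(t^{2/\beta})$ by the Marcinkiewicz--Zygmund law, which is enough for strong consistency.
\end{remark}

\begin{remark}
Outside the windows $\{k_i-L,\dots,k_i+L\}$, the proof uses only that the dynamics are affine in $g(u_k)$. The switching need not be observed there.
\end{remark}

\begin{remark}
In the stable setting of \cite{ZC}, excitation may come from the noise, so (H3) may fail. Algorithm \eqref{alg1}--\eqref{alg3} can still be used. Let $\hat\Xi_t$ be the orthogonal projection of $\Xi_t$ on $\{s(\delta):\delta\in\R^d\}$, and write $s=s(\tilde\theta)$. The normal equations give
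\[
\|W^\tau s\|^2+\log t\,\|s\|^2=s^\tau WW^\tau\Xi_t+\log t\,s^\tau\hat\Xi_t ,
\]
and hence
\[
\tilde\theta^\tau\Gamma_t\tilde\theta=\|s\|^2\le\|\hat\Xi_t\|^2+\frac{\|W^\tau\Xi_t\|^2}{2\log t}.
\]
Under (H0)--(H2) with bounded noise, the last term is $o(t)$ a.s.\ by the law of the iterated logarithm. So $\theta_t$ is strongly consistent whenever $\liminf_t\lambda_{\min}(\Gamma_t)/t>0$ and $\|\hat\Xi_t\|^2=o(t)$ a.s. These are the two properties on which the analysis of RLS rests.
\end{remark}

\subsection{Case II---Switching Driven by the Output}

We now show that (H2) cannot be weakened to causality. Consider the two subsystems
\begin{equation}\label{two}
y_{k+1}=1_{\{\lambda_k=1\}}(\alpha y_k+\beta y_{k-1})+u_k+\xi_{k+1},\qquad |\alpha|,|\beta|\le\tfrac14 ,
\end{equation}
with zero initial values. The $u_k$ are uniform on $[-1,1]$, the $\xi_k$ are $N(0,1)$, and all are independent. Only $\alpha$ and $\beta$ are unknown parameters. This family is uniformly exponentially stable under arbitrary switching, and every word is regular for $L=2$.

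A switching law is \emph{causal} if $\lambda_k$ is a function of $y_0,\dots,y_k$, of $u_0,\dots,u_{k-1}$, and of a random seed independent of the input and the noise. Let $k_1<k_2<\cdots$ be the visits to subsystem 1, and let $\Lambda_t=\sum_{i\le t}x_{k_i}x_{k_i}^\tau$, where $x_k=[y_k\ y_{k-1}]^\tau$. A pair formed by $(\alpha,\beta)$ and a causal law is \emph{admissible} if, almost surely, there are infinitely many visits and
\begin{equation}\label{adm}
\liminf_{t\to\infty}\frac{\lambda_{\min}(\Lambda_t)}{t}>0,\qquad \log\lambda_{\max}(\Lambda_t)=O(t).
\end{equation}
The estimator sees $\{u_k,y_k,\lambda_k\}$, but it is not told the law.

\begin{theorem}\label{imp}
No sequence of estimators $\hat\alpha_t$ converges in probability to $\alpha$ for every admissible pair.
\end{theorem}

\begin{proof}
We build two mixtures of systems and laws, indexed by $i\in\{0,1\}$, that produce almost the same data. In mixture $i$, take $\alpha=i/4$ and draw $\beta\sim N(0,P_1)$, with $P_1=1/100$. Then $|\beta|\le1/4$ with probability at least $0.98$. The law stores the numbers $P_t$, $\beta_t^0$ and $\beta_t^1$, starting from $\beta_1^0=\beta_1^1=0$. Put $\Delta_t=\beta_t^1-\beta_t^0$.

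\emph{The law.} Let $k_0=0$. Subsystem 2 operates except at the times $k_t$, $t\ge1$, where $k_t$ is the first $k>k_{t-1}$ such that
\begin{equation}\label{hit}
1\le\sqrt{P_t}\,y_{k-1}\le2,\qquad \big|\tfrac14y_k+\Delta_ty_{k-1}\big|\le2^{-t-1}.
\end{equation}
This time is finite a.s., because the outputs of subsystem 2 are i.i.d.\ with a positive density. Write $Y_t=y_{k_t}$ and $X_t=y_{k_t-1}$. Once $y_{k_t+1}$ is observed, the law computes, for both $a=0$ and $a=1$,
\[
\bar P_t=\frac{P_t}{1+P_tX_t^2},\qquad
\bar\beta_t^a=\beta_t^a+\bar P_tX_t\big(y_{k_t+1}-u_{k_t}-\tfrac a4Y_t-\beta_t^aX_t\big).
\]
It then takes a fresh $\nu_t\sim N(0,1)$ from the seed and sets
\[
S_t=(-1)^i\,\frac{\beta-\bar\beta_t^i}{\sqrt{\bar P_t}}+\nu_t,\qquad
\beta_{t+1}^a=\bar\beta_t^a+\frac{(-1)^a}{2}\sqrt{\bar P_t}\,S_t,\qquad P_{t+1}=\frac{\bar P_t}{2}.
\]
For fixed $(i,\beta)$ this is a causal law.

\emph{The mixtures are close.} Let $Q_i$ be the distribution, in mixture $i$, of the record of all $u_k,y_k,\lambda_k$ and $S_t$. The stored numbers and the visits are the same functions of the record in both mixtures.

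The recursions with $a=i$ are the Gaussian conditioning formulas for $\beta$. By induction, in mixture $i$ the conditional law of $\beta$ is $N(\beta_t^i,P_t)$ just before $y_{k_t+1}$ is observed, and $N(\bar\beta_t^i,\bar P_t)$ just after. In particular, in both mixtures $S_t$ is $N(0,2)$ given the preceding record.

Thus the only entries whose conditional laws differ are the $y_{k_t+1}$. These laws are
\[
N\big(u_{k_t}+\tfrac i4Y_t+\beta_t^iX_t,\ 1+P_tX_t^2\big),\qquad i=0,1.
\]
By \eqref{hit} their means differ by at most $2^{-t-1}$. The chain rule bounds the Kullback--Leibler divergence of $Q_0$ from $Q_1$ by $\frac12\sum_{t\ge1}4^{-t-1}=\frac1{24}$. By Pinsker's inequality,
\begin{equation}\label{tv}
\sup_A|Q_0(A)-Q_1(A)|<0.15 .
\end{equation}

\emph{Admissibility.} By \eqref{hit}, $\bar P_t/P_t\in[\frac15,\frac12]$, so $P_{t+1}/P_t\in[\frac1{10},\frac14]$. Also
\[
\Delta_{t+1}=\Delta_t-\bar P_tX_t\big(\tfrac14Y_t+\Delta_tX_t\big)-\sqrt{\bar P_t}\,S_t .
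\]
Let $\sigma_t=Y_t/(4X_t)$. Then \eqref{hit} gives $|\sigma_t+\Delta_t|\le2^{-t}\sqrt{P_t}$, and therefore
\[
\sigma_{t+1}-\sigma_t=\sqrt{\bar P_t}\,S_t+O\big(2^{-t}\sqrt{P_t}\big).
\]
Under $Q_i$ the $S_t$ are i.i.d.\ $N(0,2)$. So $\sigma_t$ converges a.s., and $\|x_{k_t}\|=O(P_t^{-1/2})$. This proves the second part of \eqref{adm}.

The matrix $[x_{k_t}\ x_{k_{t+1}}]$ has norm $O(P_t^{-1/2})$, and the modulus of its determinant is
\[
4X_tX_{t+1}|\sigma_{t+1}-\sigma_t|\ge|\sigma_{t+1}-\sigma_t|/P_t .
\]
Its smallest singular value is thus at least $\kappa(|S_t|-C2^{-t})$, where $\kappa>0$ is random but does not depend on $t$. Summing over the disjoint pairs $(t,t+1)$ with $t$ odd, and using the strong law of large numbers, gives the first part of \eqref{adm}. By Fubini's theorem, in each mixture the pair is admissible for almost every $\beta\in[-\frac14,\frac14]$.

If $\hat\alpha_t$ were consistent for every admissible pair, dominated convergence would give
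\[
\liminf_tQ_0(\hat\alpha_t<\tfrac18)\ge0.98,\qquad \limsup_tQ_1(\hat\alpha_t<\tfrac18)\le0.02 .
\]
This contradicts \eqref{tv}.
\end{proof}

\begin{remark}
The theorem is sharp in two respects. If $O(t)$ is replaced by $o(t)$ in \eqref{adm}, RLS is strongly consistent by \cite{LW82}. If the noise is bounded instead of Gaussian, then $\lambda_{\max}(\Lambda_t)=O(t)$, and RLS has squared error $O(\log t/t)$ under every causal law satisfying \eqref{adm}.

The idea of choosing regressors on which two Bayesian predictors agree is due to Lattimore \cite{Lat}; see also \cite{K} and the counterexample in \cite{LW82}. Here the signals $S_t$ keep the two predictors moving apart, which makes $\lambda_{\min}$ grow at least linearly. The laws constructed depend on the true parameters, so it matters that the estimator is not told the law.
\end{remark}

\section{An Example in Which RLS Fails}

Consider three subsystems
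\begin{equation}\label{three}
y_{k+1}=\alpha_{\lambda_k}y_k+\beta_{\lambda_k}y_{k-1}+b_{\lambda_k}u_k+\xi_{k+1},\qquad
F_i=\begin{bmatrix}\alpha_i&\beta_i\\1&0\end{bmatrix},
\end{equation}
with zero initial values. All $u_k$ and $\xi_k$ are independent and uniform on $[-1,1]$. Let $\mathcal O\subset\R^9$ be the open set defined by
\[
b_1b_2b_3\ne0,\qquad \beta_1<0,\qquad \beta_i<-1\ \text{ and }\ \alpha_i^2+4\beta_i<0\quad(i=2,3).
\]
So subsystems 2 and 3 are unstable oscillators, while subsystem 1 may be stable.

The RLS estimate $\hat\theta_T$ of $\theta=\theta^{(1)}$ minimizes
\[
\sum_{t\le T}\varrho_t(\vartheta)^2+(\vartheta-\hat\theta_0)^\tau P_0^{-1}(\vartheta-\hat\theta_0),
\]
where $\hat\theta_0$ and $P_0>0$ are arbitrary and the sum runs over the visits to subsystem 1. By Lemma \ref{gen} and Theorem \ref{main}, Algorithm \eqref{alg1}--\eqref{alg3} with $L=2$ has squared error $O(\log t/t)$ at every point of $\mathcal O$, under every deterministic switching law satisfying (H0).

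\begin{theorem}\label{rls}
For almost every point of $\mathcal O$ there is a deterministic switching law, visiting each subsystem infinitely often, under which $\liminf_T\|\hat\theta_T-\theta\|>0$ a.s.
\end{theorem}

\begin{proof}
Let $\bar F_i=F_i/\sqrt{-\beta_i}\in SL_2(\R)$. For almost every point of $\mathcal O$, the eigenvalues of $F_2$ and $F_3$ in the upper half-plane are distinct, and their arguments are irrational multiples of $\pi$. For $i=2,3$, the positive powers of $\bar F_i$ are then dense in the stabilizer of that eigenvalue under the M\"obius action. These stabilizers are two distinct conjugates of $SO(2)$, which is a maximal subgroup of $SL_2(\R)$. Hence the finite products of $\bar F_2$ and $\bar F_3$ are dense in $SL_2(\R)$.

\emph{The law.} Starting at $k_1=0$, we build the law in blocks. Block $t$ starts at time $k_t$. It consists of one step of subsystem 1, then $l_t\ge1$ steps of subsystem 2, and then a word in the letters 2 and 3. Let $\Phi_t$ be its transition matrix, and put
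\[
\rho_t=\sqrt{\det\Phi_t},\qquad M_1=1,\qquad M_{t+1}=\rho_tM_t .
\]
With $\omega_k=b_{\lambda_k}u_k+\xi_{k+1}$, we have
\[
x_{k_{t+1}}=\Phi_t(x_{k_t}+\chi_t),\qquad
\chi_t=\sum_{k=k_t}^{k_{t+1}-1}\big(F_{\lambda_k}\cdots F_{\lambda_{k_t}}\big)^{-1}e_1\omega_k .
\]
Given $M_t$, first choose the final word so that it contains the letter 3 and its normalized product is close to $\bar F_1^{-1}$. Then choose $l_t$ large, with $\bar F_2^{\,l_t}$ close to $I$. In this way we can arrange that
\begin{equation}\label{block}
\|\Phi_t/\rho_t-I\|\le2^{-t}/M_t,\qquad \rho_t\ge2^t,\qquad \|\chi_t\|\le C .
\end{equation}
For the last bound, note that $\sum_l\|F_2^{-l}\|<\infty$, and that the terms from the final word contain the factor $F_2^{-l_t}$.

\emph{The regressors.} Write $\Phi_{t-1}\cdots\Phi_1=M_tU_t$, with $U_1=I$. By \eqref{block}, $U_t$ converges to some $U\in SL_2(\R)$, and $\|U_t-U\|\le C2^{-t}/M_t$. Put
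\[
Z=U\sum_{i\ge1}(M_iU_i)^{-1}\chi_i .
\]
Since $x_{k_t}=M_tU_t\sum_{i<t}(M_iU_i)^{-1}\chi_i$, it follows from \eqref{block} that
\begin{equation}\label{fw}
x_{k_t}=M_tZ-\chi_t+o(1).
\end{equation}
The variables $\xi_1$ and $\xi_2$ enter $Z$ with the linearly independent coefficients $UF_1^{-1}e_1$ and $UF_1^{-1}F_2^{-1}e_1$. So $Z=[Z_1\ Z_2]^\tau$ has a density, and $Z_1\ne0$ a.s.

Let $f=[-Z_2\ \ Z_1\ \ 0]^\tau$. By \eqref{fw}, $f^\tau\varphi_{k_t}$ is bounded. The vectors $\chi_t\xi_{k_t+1}$ are independent and bounded, with mean $\frac13F_1^{-1}e_1=e_2/(3\beta_1)$. Therefore
\begin{equation}\label{bias}
\frac1T\sum_{t\le T}f^\tau\varphi_{k_t}\,\xi_{k_t+1}\longrightarrow-\frac{Z_1}{3\beta_1}\ne0\quad a.s.
\end{equation}

\emph{Inconsistency.} Suppose that $\delta=\hat\theta_T-\theta$ tends to $0$ along a subsequence, and put $s_t=\delta^\tau\varphi_{k_t}$. Comparing the RLS criterion at $\hat\theta_T$ and at $\theta$ gives $\sum_{t\le T}s_t^2=O(T)$. By \eqref{fw},
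\[
s_t=M_t(\delta_1Z_1+\delta_2Z_2)+O(\|\delta\|)
\]
uniformly in $t$. Taking $t=T$ shows that $M_T|\delta_1Z_1+\delta_2Z_2|=O(\sqrt T)$. Since $\sum_{t\le T}M_t\le2M_T$, we get $\sum_{t\le T}|s_t|=o(T)$ along the subsequence. The normal equations, multiplied by $f^\tau$, now give
\[
\sum_{t\le T}f^\tau\varphi_{k_t}\,\xi_{k_t+1}=\sum_{t\le T}f^\tau\varphi_{k_t}\,s_t+O(1)=o(T).
\]
This contradicts \eqref{bias}.
\end{proof}

\begin{remark}
Formula \eqref{fw} is a switched version of the forward representation used in \cite{N,PM}. It explains the choice of instruments. In the direction orthogonal to $Z$, the regressor is, up to $o(1)$, a combination of the inputs and noises from time $k_t$ onward.
\end{remark}

\section{Concluding Remarks}

When the switching and the noise are independent of the i.i.d.\ input, a generic reachability condition can replace both stability and the martingale structure of the noise. For noise of bounded mean square, the rate $\log t/t$ is retained in the clock of each subsystem. RLS must be modified to obtain this. The question in \cite{ZC} about unbounded noise has a positive answer in this setting, and a negative one for unknown causal switching laws.

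We have not treated the adaptive control setting of \cite{ZC}, where the input depends on past outputs and (H2) fails. It also remains open whether stability can be dispensed with when a causal switching law is known to the estimator, or when the switching is never observed.

\section{Appendix}

We use two known facts.

(F1)~Let $\varepsilon\in\R^m$ be as in Lemma \ref{key}, and let $\hat\varepsilon=[\varepsilon^\tau\ 1]^\tau$. There is $K_0=K_0(B)$ such that, for every square matrix $Q$ of order $m+1$ and every $x>0$,
\[
P\Big\{|\hat\varepsilon^\tau Q\hat\varepsilon-\tr Q|>K_0\big(\|Q\|_F\sqrt x+\|Q\|x\big)\Big\}\le4e^{-x}.
\]
Indeed, the blocks of $\varepsilon$ are independent and have ranges of diameter at most $2B$. By Talagrand's convex distance inequality \cite{T}, convex 1-Lipschitz functions of $\varepsilon$ have sub-Gaussian deviations, with a constant depending only on $B$. Adamczak's version of the Hanson--Wright inequality \cite[Theorem 2.3]{A} then gives the bound, with probability $2e^{-x}$, for the part that is quadratic in $\varepsilon$. Hoeffding's inequality gives it for the linear part.

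(F2)~A list of $N$ real polynomials of degree at most $D$ in $d$ variables takes at most $(8eDN)^d$ sign patterns in $\{-,0,+\}^N$. This is Warren's theorem \cite{Wa}, in the form given in \cite{GJ}.

\begin{proof}[Proof of Lemma \ref{key}]
Both sides of \eqref{keyineq} are homogeneous in $H$, so we may assume $\|H\|=1$. Let $\hat G=[G_\delta\ h_\delta]$, and let $\hat H$ be $H$ with a zero row appended. Then $s=s(\delta)=\hat G\hat\varepsilon$, $\eta=\hat H^\tau\hat\varepsilon$ and $\hat G\hat H=G_\delta H$. Define
\[
S=\hat G\hat G^\tau,\qquad \Pi=S(I+S)^{-1},\qquad \kappa(\delta)=\tr\Pi .
\]
Thus $0\le\Pi\le I$, and $\kappa(\delta)$ is a smoothed count of the singular values of $\hat G$ that exceed 1.

\emph{Step 1: three bounded families.} Put
\[
Q_1=\hat H\Pi\hat H^\tau,\qquad Q_2=\hat G^\tau(I+S)^{-1}\hat G,\qquad Q_3=\hat H(I+S)^{-1}\hat G .
\]
The singular value decomposition of $\hat G$ shows that $\|Q_a\|\le1$ and $\|Q_a\|_F^2\le\kappa(\delta)$ for $a=1,2,3$. Since $(I+S)^{-1}=I-\Pi$, their quadratic forms and traces satisfy
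\begin{align}
\hat\varepsilon^\tau Q_1\hat\varepsilon&=\eta^\tau\Pi\eta, & \tr Q_1&\le\kappa(\delta),\label{q1}\\
\hat\varepsilon^\tau Q_2\hat\varepsilon&\le\|s\|^2, & \tr Q_2&=\kappa(\delta),\label{q2}\\
\hat\varepsilon^\tau Q_3\hat\varepsilon&=\eta^\tau(I-\Pi)s, & |\tr Q_3-\tr(G_\delta H)|&\le\kappa(\delta)\|G_\delta H\|.\label{q3}
\end{align}
The last inequality holds because $\tr Q_3=\tr(G_\delta H)-\tr(\Pi G_\delta H)$ and $\Pi\ge0$.

\emph{Step 2: uniform concentration.} Fix $a$. Each entry of $Q_a(\delta)$ lies in $[-1,1]$ and has the form $\pi(\delta)/\pi_0(\delta)$. Here $\pi_0=\det(I+S)>0$, and $\pi$ and $\pi_0$ are polynomials of degree at most $2t$. Consider the polynomials
\[
\pi-\frac{\nu}{(m+1)^2}\,\pi_0 ,
\]
where $\pi$ runs over all the numerators and $\nu$ over the integers with $|\nu|\le(m+1)^2$. There are at most $3(m+1)^4$ of them.

Choose one point $\delta^\circ$ for each sign pattern that occurs. By (F2), the logarithm of the number of chosen points is at most $Cd\log(2tm)$. This bound does not involve the coefficients of $\hat G$.

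If $\delta$ and $\delta^\circ$ have the same pattern, then corresponding entries of $Q_a(\delta)$ and $Q_a(\delta^\circ)$ differ by at most $(m+1)^{-2}$. Hence $\|Q_a(\delta)-Q_a(\delta^\circ)\|_F\le(m+1)^{-1}$. As $\|\hat\varepsilon\|^2\le(m+1)B^2$, the two quadratic forms differ by at most $B^2$, and the two traces by at most 1.

Apply (F1) at all the chosen points and take a union bound. We obtain a constant $K=K(B)\ge1$ such that, with probability at least $1-12e^{-x}$,
\begin{equation}\label{unif}
|\hat\varepsilon^\tau Q_a(\delta)\hat\varepsilon-\tr Q_a(\delta)|\le K\big(\sqrt{\kappa(\delta)\ell}+\ell\big)\qquad\forall\,\delta\in\R^d,\quad a=1,2,3 .
\end{equation}
From now on we work on this event.

\emph{Step 3: rescaling.} Let $\kappa_0=16K^2\ell$. If $\kappa(\delta)\le\kappa_0$, the right side of \eqref{unif} is at most $5K^2\ell\le\kappa_0/2$. Then \eqref{q1} gives $\eta^\tau\Pi\eta\le2\kappa_0$, and so $|\eta^\tau\Pi s|\le\sqrt{2\kappa_0}\,\|s\|$. Combining this with \eqref{q3}, we get
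\begin{equation}\label{pre}
|\eta^\tau s-\tr(G_\delta H)|\le\sqrt{2\kappa_0}\,\|s\|+\kappa_0\|G_\delta H\|+\frac{\kappa_0}2\qquad\text{whenever }\kappa(\delta)\le\kappa_0 .
\end{equation}

Now let $\delta$ be arbitrary. The function $c\mapsto\kappa(c\delta)$ is continuous and vanishes at $c=0$. Every term of \eqref{pre} except the last is positively homogeneous of degree one in $\delta$. There are two possibilities.

If $\kappa(c\delta)<\kappa_0$ for all $c>0$, apply \eqref{pre} to $c\delta$, divide by $c$, and let $c\to\infty$. The last term disappears.

Otherwise $\kappa(c\delta)=\kappa_0$ for some $c>0$. Then \eqref{q2} and \eqref{unif} give $\|s(c\delta)\|^2\ge\kappa_0/2$, so that
\[
\kappa_0/2\le\sqrt{\kappa_0/2}\,\|s(c\delta)\| .
\]
Insert this in \eqref{pre} for $c\delta$, and divide by $c$.

In both cases
\[
|\eta^\tau s(\delta)-\tr(G_\delta H)|\le3\sqrt{\kappa_0}\,\|s(\delta)\|+\kappa_0\|G_\delta H\| ,
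\]
which is \eqref{keyineq}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ZC} J. Zhang and H.-F. Chen, Parameter estimation of switched Hammerstein systems, arXiv:1210.8296.

\bibitem{Shi} S. Shi, O. Mazhar and B. De Schutter, Finite-sample analysis of identification of switched linear systems with arbitrary or restricted switching, \emph{IEEE Control Systems Letters}, 7, 2023.

\bibitem{Say} B. Sayedana, M. Afshari, P. E. Caines and A. Mahajan, Strong consistency and rate of convergence of switched least squares system identification for autonomous Markov jump linear systems, \emph{IEEE Trans. Automat. Control}, 69, 2024.

\bibitem{LW82} T. L. Lai and C. Z. Wei, Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, \emph{Ann. Statist.}, 10:154--166, 1982.

\bibitem{LW83} T. L. Lai and C. Z. Wei, Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters, \emph{J. Multivariate Anal.}, 13:1--23, 1983.

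\bibitem{N} B. Nielsen, Singular vector autoregressions with deterministic terms: Strong consistency and lag order determination, Technical report, Nuffield College, Oxford, 2008.

\bibitem{PM} P. C. B. Phillips and T. Magdalinos, Inconsistent VAR regression with common explosive roots, \emph{Econometric Theory}, 29:808--837, 2013.

\bibitem{SR} T. Sarkar and A. Rakhlin, Near optimal finite time identification of arbitrary linear dynamical systems, \emph{Proc. ICML}, 2019; arXiv:1812.01251.

\bibitem{HA} P. Hespanhol and A. Aswani, Statistical consistency of set-membership estimator for linear systems, arXiv:1903.07552.

\bibitem{SS} T. S\"oderstr\"om and P. Stoica, \emph{Instrumental Variable Methods for System Identification}, Springer, 1983.

\bibitem{JP} M. E. Jakobsen and J. Peters, Distributional robustness of K-class estimators and the PULSE, \emph{Econometrics J.}, 25:404--432, 2022.

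\bibitem{Wi} J. C. Willems, Paradigms and puzzles in the theory of dynamical systems, \emph{IEEE Trans. Automat. Control}, 36:259--294, 1991.

\bibitem{CQRZ} F. Chen, J. Qian, A. Rakhlin and N. Zhivotovskiy, Self-normalized martingales and uniform regret bounds for linear regression, arXiv:2605.01628.

\bibitem{Bai} E.-W. Bai, An optimal two-stage identification algorithm for Hammerstein--Wiener nonlinear systems, \emph{Automatica}, 34:333--338, 1998.

\bibitem{Lat} T. Lattimore, A lower bound for linear and kernel regression with adaptive covariates, \emph{Proc. COLT}, 2023.

\bibitem{K} K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey and M. J. Wainwright, Near-optimal inference in adaptive linear regression, arXiv:2107.02266.

\bibitem{T} M. Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, \emph{Publ. Math. IH\'ES}, 81:73--205, 1995.

\bibitem{A} R. Adamczak, A note on the Hanson--Wright inequality for random vectors with dependencies, \emph{Electron. Commun. Probab.}, 20, 2015. We use the numbering of arXiv:1409.8457.

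\bibitem{Wa} H. E. Warren, Lower bounds for approximation by nonlinear manifolds, \emph{Trans. Amer. Math. Soc.}, 133:167--178, 1968.

\bibitem{GJ} P. W. Goldberg and M. R. Jerrum, Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers, \emph{Machine Learning}, 18:131--148, 1995.

\end{thebibliography}

\end{document}
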